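# Linear Bandits and Estimation from Projections without a Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner chooses actions $a_t$ from a set $A\subset\mathbb R^d$ and observes only the losses $\langle a_t,X_t\rangle$. The random vectors $X_t$ need not have a variance. We assume only that, for a known $\alpha\in(0,1]$,
$$\forall a\in A:\quad \mathbb E|\langle a,X_t\rangle|^{1+\alpha}\le 1 .$$
For every compact convex $A$, we give an algorithm whose expected regret against any fixed action over $n$ rounds is
$$\widetilde O\Big(d^{\frac{2\alpha}{1+\alpha}}\,n^{\frac1{1+\alpha}}\Big),$$
even if the law of $X_t$ is chosen adaptively. A lower bound on the Euclidean ball matches this up to logarithms. For every $\alpha<1$, this improves polynomially on the factor $d^{\frac{1+3\alpha}{2+2\alpha}}$ given by algorithms for general heavy-tailed noise. For $\alpha<1/3$ we show that convexity cannot be dropped: some finite action sets are polynomially harder than their convex hulls.

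The same idea determines two further minimax rates up to constants. They concern Euclidean mean estimation from one projection per sample, and two-point convex optimization over the ball when the Lipschitz constant has a bounded moment of order $1+\alpha$.

## 1 Introduction

The weak-moment model of Cherapanamjeri, Tripuraneni, Bartlett and Jordan [CTBJ22] constrains a random vector only through its one-dimensional projections. We ask what can be learned when projections are also all that is observed. Throughout, $\alpha\in(0,1]$ is known,
$$\beta=\frac{\alpha}{1+\alpha}\le\frac12,$$
$\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive absolute constants.

**Problem.** Let $A\subset\mathbb R^d$ be compact. In round $t=1,\dots,n$, the environment uses the past to choose the law of a vector $X_t$ in the span of $A$. Writing $\mathbb E_t$ for expectation given the past, we require
$$\forall a\in A:\quad \mathbb E_t|\langle a,X_t\rangle|^{1+\alpha}\le1. \tag{MC}$$
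Without seeing $X_t$, the learner chooses $a_t\in A$ and observes $y_t=\langle a_t,X_t\rangle$. With $\mu_t=\mathbb E_tX_t$, the goal is to keep the regret
$$R_n(a)=\sum_{t=1}^n\langle a_t-a,\mu_t\rangle$$
small for every $a\in A$.

When $A$ is the unit ball, (MC) is equivalent, up to a factor of two in scale, to the centered condition of [CTBJ22] together with $\|\mu_t\|\le 1$. If whole i.i.d. vectors are observed and $n\gtrsim d+\log(1/\delta)$, that paper shows that the optimal confidence radius for the mean has order
$$\Big(\frac{d+\log(1/\delta)}{n}\Big)^{\beta}. \tag{1}$$
Estimating each coordinate separately gives only about $\sqrt d\,n^{-\beta}$. The improvement rests on pruning the samples whose norm is large.

A single projection does not reveal the norm of a sample, and the factor $\sqrt d$ returns in the known bounds for this kind of feedback. The best regret bound we know of for general action sets is due to Tajdini, Scarlett and Jamieson [TSJ25]. For i.i.d. losses it gives, up to logarithms,
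$$n\cdot\sqrt d\,\Big(\frac dn\Big)^{\beta}. \tag{2}$$
To reach a given average error, (2) needs $d^{1/(2\beta)}$ times as many samples as (1). With a variance this factor is $d$, as one expects from seeing one number out of $d$. As $\alpha\to0$, its exponent is unbounded.

Our main result is that on convex sets the factor is $d$ for every $\alpha$, up to logarithms.

**Theorem 1.** *Let $A\subset\mathbb R^d$ be compact and convex, let $\delta\in(0,1/2]$, and put $L=\log(2dn/\delta)$. Under (MC), Algorithm 1 satisfies*
$$\max_{a\in A}\mathbb E R_n(a)\le C\,n\Big(\frac{d^2L^6}{n}\Big)^{\beta}.$$
*If all the $\mu_t$ equal one fixed vector, then $\max_{a\in A}R_n(a)$ obeys the same bound with probability at least $1-\delta$.*

The powers of $d$ and $n$ are optimal.

**Theorem 2.** *Let $A$ be the Euclidean unit ball. For every $n$ and every algorithm, there are i.i.d. losses satisfying (MC) for which*
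$$\max_{a\in A}\mathbb ER_n(a)\ge\frac n{16}\min\Big\{1,\frac{d^2}n\Big\}^{\beta}.$$

Passing from $A$ to its convex hull changes neither (MC) nor the best achievable loss. For $\alpha=1$, the bound (2) is already $\widetilde O(d\sqrt n)$ on every action set. One might therefore expect convexity to be irrelevant. Our third result shows that it matters.

**Theorem 3.** *For every $\alpha\in(0,1]$ there are $c_\alpha,d_\alpha>0$ with the following property. For $d\ge d_\alpha$, there is a set $A$ of $\lceil d^{1/(2\beta)}\rceil$ points in $\mathbb R^d$ such that, for every $n$ and every algorithm playing in $A$, some i.i.d. losses satisfying (MC) give*
$$\max_{a\in A}\mathbb ER_n(a)\ge\frac{c_\alpha\,n}{\log^4d}\min\big\{1,\sqrt d\,n^{-\beta}\big\}.$$

The estimator behind Theorem 1 also applies to two related problems.

**Theorem 4.** *Let $A$ be an origin-symmetric convex body, let $\delta\in(0,1/10]$, and let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and satisfy (MC). From one nonadaptive random projection of each sample, one can form $\hat\mu$ such that, with probability at least $1-\delta$,*
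$$\sup_{a\in A}\langle a,\hat\mu-\mu\rangle\le C\Big(\frac{d^2\log^2(2d)\log(1/\delta)}{n}\Big)^{\beta}.$$
*When $A$ is the Euclidean unit ball, the minimax confidence radius, with or without adaptive projections, is within absolute constant factors of*
$$\min\Big\{1,\frac{d\,(d+\log(1/\delta))}{n}\Big\}^{\beta}.$$

**Theorem 5.** *Let $f_1,\dots,f_n$ be i.i.d. convex functions on $\mathbb R^d$ with finite mean $F$, and suppose that their Lipschitz constant $M$ satisfies $\mathbb EM^{1+\alpha}\le1$. In round $t$, a method chooses two points and observes $f_t$ at both. It finally outputs a point $\hat x$ of the unit ball. The minimax value of $\mathbb EF(\hat x)-\min_{\|x\|\le1}F(x)$ is within absolute constant factors of $\min\{1,d/n\}^\beta$.*

These theorems have three consequences.

- **A projection is worth $1/d$ of a sample.** Once it is below one, the Euclidean rate in Theorem 4 is (1) at sample size $n/d$, including the confidence term. Likewise, Theorem 5 gives the first-order rate of [NY83] at sample size $n/d$.
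- **The tail exponent affects only the dependence on accuracy.** Average regret $\varepsilon$ on a convex set takes $\widetilde O(d^2\varepsilon^{-1/\beta})$ rounds, compared with $\widetilde O(d^{1+1/(2\beta)}\varepsilon^{-1/\beta})$ from (2). Two-point optimization takes $d\,\varepsilon^{-1/\beta}$ rounds up to a factor depending on $\alpha$, compared with $\widetilde O((\sqrt d/\varepsilon)^{1/\beta})$ in [KSL+23].
- **Playing a convex combination can be much better than randomizing.** Take $\alpha<1/3$ and $n=\lceil d^{1/(2\beta)}\rceil$. By Theorems 1 and 3, the minimax regret on a finite set can exceed that on its convex hull by a factor $d^{1/2-2\beta}$, up to logarithms.

The difficulty in the upper bounds is bias. Clipping observations at level $\tau$ changes the mean loss of each action by up to $\tau^{-\alpha}$. If these changes are treated as arbitrary errors, extrapolating to an unplayed action magnifies them by $\sqrt d$. For Gaussian actions the errors have more structure. In expectation, clipping the observation multiplies the *unobserved vector* by a scalar in $[0,1]$. It therefore acts as a soft pruning step, whose bias does not depend on the dimension. To use this on an arbitrary convex set, we need wide Gaussians that stay inside the set. A recent result in convex geometry supplies them.

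The difficulty in Theorem 3 is that the noise cannot be chosen separately for each action: every realization must be linear. We use Fourier inversion to construct noise that almost cancels the signal on every suboptimal action. We then add a Cauchy background, which makes the construction a probability measure and reveals nothing.

## 2 Related Work

Optimal heavy-tailed mean estimation was developed in [DLLO16] in one dimension and in [LM19] for vectors with a covariance. Our starting point is [CTBJ22], which treats vectors without one. Linear regression without a variance is studied in [TLSJ26].

Heavy-tailed multi-armed bandits were introduced in [BCL13], where the regret with $N$ arms is $\widetilde O(N^\beta n^{1-\beta})$. Theorem 3 is therefore tight up to logarithms: on that action set, one may as well ignore the linear structure. For linear bandits, [MY16] was followed by the bound $\widetilde O(dn^{1-\beta})$ of [SYKL18] and then by (2). Adversarial losses on finite action sets are treated in [ZIL25].

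The closest work is [TSJ25], which also proves a lower bound of order $d^{2\beta}n^{1-\beta}$. Its model allows an arbitrary noise law for each action and is broader than our i.i.d. model. Its upper bounds apply here, but its lower bound does not, and Theorem 1 makes no claim about that broader model.

With bounded losses, regret $\widetilde O(d\sqrt n)$ is classical [DHK08, BCK12]. Our weights are those of the entropic barrier [BE15], and estimating a loss by perturbing the action goes back to [FKM05, AHR08]. For two-point feedback, the finite-variance rates are due to [DJWW15, Sha17], and we use the symmetric difference of [Sha17].

Three other ideas are borrowed.

- A nonlinear observation of a Gaussian design preserves the direction of a fixed parameter [Bri82, PV16]. We apply this to each realization of a heavy-tailed vector.
- Lemma 2 is a form of the $M$-estimate of Bizeul and Klartag [BK25], which builds on [Eld13, EL14]. We include a proof to fix the logarithms and claim no novelty for it.
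- Nearly orthogonal actions are the standard obstruction for misspecified linear bandits [DKWY20, LSW20]. What is new in Theorem 3 is that the losses are exactly linear in every round.

We do not know whether convexity can be dropped from Theorem 1 when $1/3\le\alpha<1$.

## 3 Algorithm

Assume that $A$ has nonempty interior. Otherwise, work in its affine hull. The losses then acquire a random constant term, which changes nothing below. Define
$$\psi(y)=\max\{-\tau,\min\{y,\tau\}\}.$$
For a sufficiently large absolute constant $C_0$, set
$$\kappa=C_0L,\qquad \tau^{1+\alpha}=\frac{n}{d^2\kappa^6},\qquad \eta=\frac1{6d\kappa^5\tau}.$$

**Algorithm 1.** Start with $\lambda_1=0$. In round $t$, perform three stages.

1. **Weighting.** Let $\pi_t$ be the probability measure on $A$ with density proportional to $e^{-\langle\lambda_t,a\rangle}$. Let $m_t$ and $\Sigma_t$ be its mean and covariance, and put $S_t=\Sigma_t^{1/2}/\kappa$.
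2. **Exploration.** Draw a fresh $G_t\sim N(0,I_d)$. Set $I_t=1$ if $m_t+S_tG_t\in A$ and $\|G_t\|\le\kappa\sqrt d$, and set $I_t=0$ otherwise. Play $a_t=m_t+I_tS_tG_t$ and observe $y_t$.
3. **Clipping.** Set $\hat X_t=I_tS_t^{-1}G_t\,\psi(y_t)$ and $\lambda_{t+1}=\lambda_t+\eta\hat X_t$.

The algorithm does not play a sample from $\pi_t$. It uses $\pi_t$ only to select a Gaussian. It needs a membership test for $A$ and the first two moments of an explicit log-concave density. These moments can be approximated by standard sampling methods [LoV07]; we analyze the exact version.

## 4 Proof Overview

The analysis rests on three lemmas. The first turns clipping into pruning. Throughout, $G\sim N(0,I_d)$.

**Lemma 1.** *For every Lipschitz $h:\mathbb R^d\to\mathbb R$,*
$$\mathbb E[G\,\psi(h(G))]=\mathbb E[\mathbf 1\{|h(G)|<\tau\}\nabla h(G)].$$
*In particular, let $X$ be independent of $G$ and let $S$ be positive definite. Put $y=\langle m+SG,X\rangle$ and $\tilde X=S^{-1}G\,\psi(y)$. Then*
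$$\mathbb E[\tilde X\mid X]=\mathbb P(|y|<\tau\mid X)\,X,$$
*and, for every $v$ for which the moment below is finite,*
$$|\mathbb E\langle v,\tilde X-X\rangle|\le\big(\mathbb E|\langle v,X\rangle|^{1+\alpha}\big)^{\frac1{1+\alpha}}\,\mathbb P(|y|\ge\tau)^\beta. \tag{3}$$

*Proof.* The function $\psi\circ h$ is Lipschitz, with gradient $\mathbf 1\{|h|<\tau\}\nabla h$ almost everywhere. The first identity is therefore Gaussian integration by parts. Apply it conditionally on $X$ to $h(g)=\langle m+Sg,X\rangle$, whose gradient is $SX$, to get the second. Thus
$$\mathbb E\langle v,X-\tilde X\rangle=\mathbb E[\langle v,X\rangle\mathbf 1\{|y|\ge\tau\}],$$
and Hölder's inequality gives (3). ∎

The right side of (3) does not involve $\|S^{-1}v\|$. The bias is small even in directions that are barely explored.

The second lemma shows that the exploration step is almost always feasible.

**Lemma 2.** *Let $\pi$ be a log-concave probability measure whose support is a convex body $A$, with mean $m$ and covariance $\Sigma$. For $\kappa\ge C\log(2d)$,*
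$$\mathbb P\big(m+\Sigma^{1/2}G/\kappa\notin A\big)\le e^{-c\kappa^2}.$$

Keeping the Gaussian inside the covariance ellipsoid would require $\kappa$ of order $\sqrt d$, which would spoil the exponent in Theorem 1.

The third lemma concerns the potential. Fix a comparator $a\in A$, put $b=(1-1/n)a+m_1/n$, and let $U$ be uniform on $A$. Define
$$V(\lambda)=\langle\lambda,b\rangle+\log\mathbb Ee^{-\langle\lambda,U\rangle}+2dL.$$

**Lemma 3.** *Let $m$ and $\Sigma$ be the mean and covariance of the density on $A$ proportional to $e^{-\langle\lambda,\cdot\rangle}$. Then:*

1. *$V(\lambda)\ge0$, and $\|\Sigma^{-1/2}(b-m)\|\le6V(\lambda)$.*
2. *If $z^\top\Sigma z\le1/4$, then $V(\lambda+z)\le V(\lambda)+\langle z,b-m\rangle+6z^\top\Sigma z$.*

Lemmas 2 and 3 are proved in Appendix A.

### 4.1 Regret Analysis

By (MC), $|\langle x,\mu_t\rangle|\le1$ for all $x\in A$, so $R_n(a)\le2n$. This proves Theorem 1 when $n<d^2\kappa^6$. From now on assume $n\ge d^2\kappa^6$, so that $1\le\tau^{1+\alpha}\le n$. It suffices to bound the regret by $Cn\tau^{-\alpha}$.

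Write $V_t=V(\lambda_t)$. The choice of parameters gives
$$\eta n\tau^{-\alpha}=\frac{d\kappa}6,\qquad V_1=2dL\le\frac{d\kappa}3,\qquad n\tau^{-\alpha}\ge d\kappa^3\sqrt n. \tag{4}$$
For large $C_0$, Lemma 2 and Gaussian concentration give
$$\mathbb P_t(I_t=0)\le\frac1{16n^4}. \tag{5}$$
Given the past, $a_t$ lies in $A$ and is independent of $X_t$. Hence $\mathbb E_t|y_t|^{1+\alpha}\le1$, and
$$\mathbb P_t(|y_t|\ge\tau)\le\tau^{-1-\alpha},\qquad \mathbb E_t\psi(y_t)^2\le\tau^{1-\alpha}. \tag{6}$$

**Lemma 4.** *Put $Q_t=6\eta^2\hat X_t^\top\Sigma_t\hat X_t$ and $\Delta_t=\eta\langle\hat X_t,b-m_t\rangle+Q_t$. Then $V_{t+1}\le V_t+\Delta_t$, and*
$$\mathbb E_t\Delta_t\le-\eta\langle m_t-b,\mu_t\rangle+4\eta\tau^{-\alpha}+\frac{V_t}{4n^2}.$$

*Proof.* We have $\hat X_t^\top\Sigma_t\hat X_t\le d\kappa^4\psi(y_t)^2$, so $Q_t\le\eta\psi(y_t)^2/\tau$. Consequently,
$$0\le Q_t\le\tfrac16,\qquad \mathbb E_tQ_t\le\eta\tau^{-\alpha}. \tag{7}$$
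Lemma 3 therefore applies to $z=\eta\hat X_t$ and gives the first claim.

Let $\tilde y_t=\langle m_t+S_tG_t,X_t\rangle$ and $\tilde X_t=S_t^{-1}G_t\psi(\tilde y_t)$, so that $\hat X_t=I_t\tilde X_t$. By (5) and (6), $\mathbb P_t(|\tilde y_t|\ge\tau)\le2\tau^{-1-\alpha}$. Since $b,m_t\in A$, inequality (3) yields
$$|\mathbb E_t\langle\tilde X_t-X_t,b-m_t\rangle|\le2(2\tau^{-1-\alpha})^\beta\le3\tau^{-\alpha}.$$
By Cauchy–Schwarz, (5), Lemma 3 and $6\eta\kappa\tau\le1$,
$$\eta\,\mathbb E_t|\langle\hat X_t-\tilde X_t,b-m_t\rangle|\le\frac{\eta\kappa\tau\,\|\Sigma_t^{-1/2}(b-m_t)\|}{4n^2}\le\frac{V_t}{4n^2}.$$
Combining these two estimates with (7) proves the second claim. ∎

*Proof of the expectation bound in Theorem 1.* Since $|\langle m_t-b,\mu_t\rangle|\le2$ and $\tau\ge1$, Lemma 4 implies
$$\mathbb EV_{t+1}\le\Big(1+\frac1{4n^2}\Big)\mathbb EV_t+6\eta.$$
Hence $\mathbb EV_t\le2(V_1+6\eta n)$ for $t\le n+1$. Now sum the bounds of Lemma 4, and use $V_{n+1}\ge0$ and (4):
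$$\mathbb E\sum_t\langle m_t-b,\mu_t\rangle\le\frac{3V_1}{2\eta}+4n\tau^{-\alpha}+3\le10\,n\tau^{-\alpha}.$$
Since $|\langle b-a,\mu_t\rangle|\le2/n$,
$$R_n(a)\le\sum_t\langle m_t-b,\mu_t\rangle+\sum_t\langle a_t-m_t,\mu_t\rangle+2. \tag{8}$$
Finally, $\mu_t^\top\Sigma_t\mu_t\le1$, because it is the variance under $\pi_t$ of a function bounded by one. Thus (5) gives
$$|\mathbb E_t\langle a_t-m_t,\mu_t\rangle|=|\mathbb E_t(1-I_t)\langle S_tG_t,\mu_t\rangle|\le\frac1{4n^2}. \tag{9}$$
Taking expectations in (8) completes the proof. ∎

The high-probability bound is proved in Appendix B. The upper bounds in Theorems 4 and 5 are proved in Appendices C and D.

## 5 Lower Bounds

### 5.1 The Euclidean Ball

We use Gaussian instances that are active only in a fraction $\epsilon$ of the rounds. For $\|\theta\|\le1$, let
$$X=\tfrac12B\,\epsilon^{-\frac1{1+\alpha}}(\theta+\sigma G), \tag{10}$$
where $B\sim\mathrm{Bernoulli}(\epsilon)$ is independent of $G$. The mean of $X$ is $\frac12\epsilon^\beta\theta$. By Jensen's inequality, $X$ satisfies (MC) on the unit ball when $\sigma=1$, and $\mathbb E\|X\|^{1+\alpha}\le1$ when $\sigma=d^{-1/2}$.

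**Lemma 5.** *Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, and given $\theta$, let $X_1,\dots,X_n$ be i.i.d. as in (10). A learner observes $\Pi_tX_t$, where each $\Pi_t$ is an adaptively chosen orthogonal projection of rank at most $k$. If $\epsilon nk\le\sigma^2d^2/16$, then every output $a$ in the unit ball satisfies $|\mathbb E\langle a,\theta\rangle|\le1/2$.*

*Proof.* Let $P_\theta$ be the law of the history, and let $\theta^j$ be $\theta$ with coordinate $j$ negated. The chain rule gives
$$\mathrm{KL}(P_\theta\|P_{\theta^j})\le\frac{2\epsilon}{\sigma^2d}\,\mathbb E_\theta\sum_t\|\Pi_te_j\|^2.$$
The average of the right side over $j$ is at most $1/8$. By Pinsker's inequality, the average of $\mathrm{TV}(P_\theta,P_{\theta^j})$ over $j$ is at most $1/4$.

Let $\bar\theta$ be the posterior mean. Then $\mathbb E|\sqrt d\,\bar\theta_j|$ is the total variation distance between the laws of the history given the two signs of $\theta_j$. By convexity, it is at most the average over $\theta$ of $\mathrm{TV}(P_\theta,P_{\theta^j})$. Since $|\sqrt d\,\bar\theta_j|\le1$, we obtain $\mathbb E\|\bar\theta\|^2\le1/4$. Finally, $|\mathbb E\langle a,\theta\rangle|=|\mathbb E\langle a,\bar\theta\rangle|\le\mathbb E\|\bar\theta\|\le1/2$. ∎

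*Proof of Theorem 2.* Take $\sigma=k=1$ and $\epsilon=\min\{1,d^2/(16n)\}$. The regret against $-\theta$ in round $t$ is $\frac12\epsilon^\beta(1+\langle a_t,\theta\rangle)$. By Lemma 5, its expectation is at least $\epsilon^\beta/4$. Sum over $t$ and use $16^{-\beta}\ge1/4$. ∎

*Lower bound in Theorem 5.* Take $f_t(x)=\langle x,X_t\rangle$, $\sigma=d^{-1/2}$, $k=2$ and $\epsilon=\min\{1,d/(32n)\}$. The same calculation gives expected error at least $\epsilon^\beta/4$. ∎

*Lower bound in Theorem 4.* First use the instances from Theorem 2, and put $\hat\theta=2\epsilon^{-\beta}\hat\mu$. If $\|\hat\theta-\theta\|\le1/4$, then the unit vector $a$ in the direction of $\hat\theta$ has $\langle a,\theta\rangle\ge0.96$. If this happened with probability at least $0.9$, we would have $\mathbb E\langle a,\theta\rangle>1/2$, contrary to Lemma 5. The radius is therefore at least $c\min\{1,d^2/n\}^\beta$.

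Next take $\sigma=1$ and $\epsilon=\min\{1,d\log(1/(4\delta))/n\}$. Under $\theta=0$, some $j$ has $\mathbb E_0\sum_t\|\Pi_te_j\|^2\le n/d$. For this $j$,
$$\mathrm{KL}(P_0\|P_{e_j})\le\frac{\epsilon n}{2d}\le\frac12\log\frac1{4\delta}.$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test between $0$ and $e_j$ sum to at least $\frac12e^{-\mathrm{KL}}\ge\sqrt\delta>2\delta$. The two means are $\epsilon^\beta/2$ apart, so the radius is at least $\epsilon^\beta/4$. The larger of the two lower bounds has the required order. ∎

### 5.2 Finite Action Sets

The next lemma constructs linear noise that conceals a small shift. The shift is a *nonlinear* function of the direction of projection. Let $\mathcal S=\{w\in[0,1]^3:w_1+w_2+w_3=1\}$.

**Lemma 6.** *For $0<\gamma\le c$ and every integer $J\ge1$, there are a random vector $W\in\mathbb R^3$ and a probability measure $\nu$ on $\mathbb R$ with the following properties.*

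1. *$\|W\|_\infty\le2^J$ and $\mathbb E\|W\|_\infty\le C\gamma J^2$.*
2. *If $w\in\mathcal S$, $w_1+w_2\ge1/8$ and $s=\gamma\frac{w_1-w_2}{w_1+w_2}$, then*
$$\mathrm{TV}\Big(\tfrac12N(-s,1)+\tfrac12\mathrm{Law}\langle w,W\rangle,\ \nu\Big)\le C\gamma J2^{-J}.$$

*Proof.* The Fourier transform of a measure $\rho$ is $\hat\rho(\omega)=\int e^{i\langle\omega,x\rangle}d\rho(x)$. For $\omega\in\mathbb R^3$, write $\xi=\omega_1+\omega_2+\omega_3$.

*Step 1: signed measures.* Fix a smooth, compactly supported real function $h$ on the plane $\{\xi=1\}$ that equals $(w_1-w_2)/(w_1+w_2)$ on $\{w\in\mathcal S:w_1+w_2\ge1/8\}$. Put $H(\omega)=\xi\,h(\omega/\xi)$, with $H=0$ when $\xi=0$. Then $H$ is odd, homogeneous of degree one and smooth away from the origin. It is supported in a cone $\{\|\omega\|\le C|\xi|\}$. Define
$$\Psi(\omega)=e^{-\xi^2/2}\big(1-e^{-i\gamma H(\omega)}\big).$$
Fix a smooth even function $\phi$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Set
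$$\Psi_0=(1-\phi(\xi))\Psi,\qquad \Psi_l=\big(\phi(2^{l-1}\xi)-\phi(2^l\xi)\big)\Psi\quad(1\le l\le J).$$
These functions sum to $(1-\phi(2^J\xi))\Psi$. For $l\ge1$,
$$\Psi_l(2^{-l}\omega)=\big(\phi(\xi/2)-\phi(\xi)\big)\,e^{-4^{-l}\xi^2/2}\big(1-e^{-i\gamma2^{-l}H(\omega)}\big).$$
This is supported in a fixed compact set that avoids the origin. Its derivatives of orders $0$ through $6$ have $L_1$ norm at most $C\gamma2^{-l}$. The same bound holds for $l=0$, because $e^{-\xi^2/2}$ decays rapidly on the cone.

Fourier inversion now shows that $\Psi_l(2^{-l}\cdot)$ is the transform of a function bounded in absolute value by $C\gamma2^{-l}(1+\|x\|)^{-6}$. That function is real, since $\Psi_l(-\omega)=\overline{\Psi_l(\omega)}$. It has integral zero, since $\Psi_l(0)=0$.

Let $\mathcal C_l$ be the law of three independent centered Cauchy variables of scale $2^l$. The density of $\mathcal C_0$ is at least $c(1+\|x\|)^{-6}$. After rescaling, we obtain signed measures $\rho_l$ of total mass zero with
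$$\hat\rho_l=\Psi_l,\qquad|\rho_l|\le c_l\,\mathcal C_l,\qquad c_l=C_1\gamma2^{-l}.$$

*Step 2: positivity.* If $2C_1\gamma\le1$, then
$$P=\sum_{l=0}^J(\rho_l+c_l\mathcal C_l)+\Big(1-\sum_{l=0}^Jc_l\Big)\delta_0$$
is a probability measure. A convex combination of i.i.d. Cauchy variables has the same law as each of them. Hence the projection of $P-\sum_l\rho_l$ along $w\in\mathcal S$ is a probability measure $\nu_1$ that does not depend on $w$. Put $\nu=\frac12N(0,1)+\frac12\nu_1$.

For $w$ and $s$ as in the statement, $\gamma H(\xi w)=s\xi$. Therefore
$$e^{-\xi^2/2-is\xi}+\hat P(\xi w)=2\hat\nu(\xi)-\phi(2^J\xi)\,e^{-\xi^2/2}(1-e^{-is\xi}).$$
Let $k_J$ be the function with transform $\phi(2^J\cdot)$. The last term is the transform of $N(0,1)*(k_J-k_J(\cdot+s))$, whose $L_1$ norm is at most $|s|\,\|k_J'\|_1\le C\gamma2^{-J}$. So a vector with law $P$ has property 2.

*Step 3: truncation.* Away from the origin, $P\le2\sum_lc_l\mathcal C_l$. The Cauchy tail bound gives
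$$P(\|x\|_\infty>r)\le C\gamma\min\{1,J/r\}\qquad(r>0).$$
Draw $x\sim P$. Set $W=x$ if $\|x\|_\infty\le2^J$, and $W=0$ otherwise. This changes the law by at most $C\gamma J2^{-J}$ in total variation, so property 2 persists. Integrating the tail bound over $0<r\le2^J$ gives property 1. ∎

*Proof of Theorem 3.* We take $d$ sufficiently large in terms of $\alpha$.

*The actions.* Put
$$N=\lceil d^{1/(2\beta)}\rceil,\qquad m=\lceil17\log N\rceil,\qquad k=\Big\lfloor\frac d{m+1}\Big\rfloor-1,\qquad \gamma=\sqrt{\frac{5\log N}k}.$$
Then $d^{-1/2}\le\gamma\le Cd^{-1/2}\log N$. Applying Hoeffding's inequality and a union bound to random sign vectors, we find unit vectors $u_1,\dots,u_N\in\mathbb R^k$ and $v_1,\dots,v_N\in\mathbb R^m$ such that
$$|\langle u_i,u_j\rangle|\le\gamma,\qquad|\langle v_i,v_j\rangle|\le\tfrac12\qquad(i\ne j).$$
Let $A$ consist of the vectors $a^{(i)}=(1,v_i)\otimes(1,u_i)$, padded with zeros to dimension $d$.

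*The losses.* Fix a hidden index $j$, and define
$$s_i=\langle u_i,u_j\rangle,\qquad r_i=1-\langle v_i,v_j\rangle,\qquad w^{(i)}=\Big(\frac{r_i}8\Big(1+\frac{s_i}\gamma\Big),\ \frac{r_i}8\Big(1-\frac{s_i}\gamma\Big),\ 1-\frac{r_i}4\Big).$$
Each of $1$, $s_i$, $r_i$ and $r_is_i$ is a linear function of $a^{(i)}$, and hence so is $w^{(i)}$. For $i\ne j$, the pair $(w^{(i)},s_i)$ satisfies the hypothesis of property 2 in Lemma 6. For $i=j$, the ratio $s_j/\gamma$ is large, but $r_j=0$ and so $w^{(j)}=(0,0,1)$. Thus every $w^{(i)}$ lies in $\mathcal S$.

Apply Lemma 6 with $J=\lfloor\alpha^{-1}\log_2(1/\gamma)\rfloor$, and let $g\sim N(0,1)$. Define a random vector $Y$ in the span of $A$ by a fair coin toss:

- on heads, $\langle a^{(i)},Y\rangle=g-s_i$ for all $i$;
- on tails, $\langle a^{(i)},Y\rangle=\langle w^{(i)},W\rangle$ for all $i$.

Since $\gamma2^{J\alpha}\le1$, property 1 gives $\mathbb E|\langle a^{(i)},Y\rangle|^{1+\alpha}\le C_2J^2$ for an absolute constant $C_2\ge1$. Also $\mathbb E\langle a^{(i)},Y\rangle=-s_i/2+O(\gamma J^2)$, so action $j$ beats every other action by at least $1/4$ in mean.

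For $i\ne j$, property 2 shows that the law of $\langle a^{(i)},Y\rangle$ is within total variation
$$\zeta=C_3J\gamma^{1/\beta}$$
of $\nu$. Here we used $2^{-J}\le2\gamma^{1/\alpha}$. Taking $C_3\ge1$, we also have $\zeta\ge1/N$.

Let $\epsilon=\min\{1,1/(8n\zeta)\}$, and let $B\sim\mathrm{Bernoulli}(\epsilon)$ be independent of $Y$. The losses are i.i.d. copies of
$$X=\frac{B\,\epsilon^{-1/(1+\alpha)}}{C_2J^2}\,Y.$$
They satisfy (MC), and every action other than $j$ has gap at least $\epsilon^\beta/(4C_2J^2)$.

*Indistinguishability.* Consider a reference experiment in which every action returns a sample from $\nu$, multiplied by the same random factor. This experiment does not depend on $j$. Let $n_j$ count the plays of action $j$, and choose $j$ whose expected count in the reference experiment is at most $n/N$.

Couple the reference experiment with instance $j$ until their observations first differ. The conditional probability of a difference is at most $\epsilon$ when $j$ is played, and at most $\epsilon\zeta$ otherwise. The two histories therefore differ with probability at most
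$$\epsilon n/N+\epsilon n\zeta\le\tfrac14.$$
On instance $j$, it follows that $\mathbb En_j\le n/N+n/4\le n/2$. Hence
$$\mathbb ER_n(a^{(j)})\ge\frac{n\epsilon^\beta}{8C_2J^2}\ge\frac{cn}{J^3}\min\{1,n^{-\beta}/\gamma\}.$$
Both $J$ and $\log N$ are $O_\alpha(\log d)$, and the theorem follows. ∎

## A Auxiliary Results

We use two facts about log-concave measures. First, a real log-concave variable $Z$ with mean zero and variance one satisfies [LoV07]
$$\mathbb P(|Z|\ge r)\le e^{1-r},\qquad\text{and hence}\qquad\mathbb E|Z|^k\le e\,k!. \tag{11}$$
Second, by [Kla23], a log-concave measure on $\mathbb R^d$ with covariance $\Gamma$ satisfies, for locally Lipschitz $f$,
$$\operatorname{Var}f\le C\log(2d)\,\|\Gamma\|_{\rm op}\,\mathbb E\|\nabla f\|^2. \tag{12}$$

*Proof of Lemma 2.* After an affine change of coordinates, $m=0$ and $\Sigma=I$. Let $q(x)=\inf\{r>0:x\in rA\}$ be the gauge of $A$.

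Every unit marginal $Z$ of $\pi$ has $\mathbb EZ_+=\frac12\mathbb E|Z|\ge1/(2\mathbb E|Z|^3)\ge c$. So $A$ contains the ball of radius $c$, and $q$ is $C$-Lipschitz. By Gaussian concentration, it suffices to prove that $\mathbb Eq(G)\le C\log(2d)$.

Run stochastic localization [Eld13, LeV17], driven by a Brownian motion $B$. It produces log-concave measures $\pi_s$ on $A$, with $\pi_0=\pi$, whose means $b_s$ and covariances $\Gamma_s$ satisfy
$$db_s=\Gamma_s\,dB_s,\qquad d\Gamma_s=\sum_iH_{i,s}\,dB_{i,s}-\Gamma_s^2\,ds.$$
Here $H_{i,s}=\mathbb E[x_i\,xx^\top]$, where $x$ is a centered draw from $\pi_s$.

For a unit vector $v$, put $D=\mathbb E[\langle v,x\rangle xx^\top]$, so that $v^\top\sum_iH_{i,s}^2\,v=\|D\|_F^2$. By Cauchy–Schwarz and (12),
$$\|D\|_F^4=\big(\mathbb E[\langle v,x\rangle\,x^\top Dx]\big)^2\le\|\Gamma_s\|_{\rm op}\operatorname{Var}(x^\top Dx)\le C\log(2d)\|\Gamma_s\|_{\rm op}^3\|D\|_F^2.$$
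Let $T$ be the first time at which $\|\Gamma_s-I\|_{\rm op}=1/2$. Before $T$, we have $\sum_iH_{i,s}^2\preceq KI$ with $K=C\log(2d)$.

Let $N_s$ be the martingale part of $\Gamma_{s\wedge T}-I$. The second derivative of $\operatorname{Tr}e^N$ in direction $H$ is at most $\operatorname{Tr}(e^NH^2)$. By Itô's formula, $e^{-r^2Ks/2}\operatorname{Tr}e^{rN_s}$ is therefore a supermartingale for every real $r$.

Take $s_0=c/\log^2(2d)$ with $c$ small. Up to time $s_0\wedge T$, the accumulated drift of $\Gamma$ has norm at most $9s_0/4\le1/4$. The maximal inequality gives
$$\mathbb P(T\le s_0)\le\mathbb P\Big(\sup_{s\le s_0}\|N_s\|_{\rm op}\ge\tfrac14\Big)\le2d\,e^{-1/(32Ks_0)}\le\frac1d.$$
Define $Z_s=b_{s\wedge T}+B_s-B_{s\wedge T}$. Since $b_{s\wedge T}\in A$,
$$\mathbb Eq(Z_{s_0})\le1+C\sqrt{d\,s_0\,\mathbb P(T\le s_0)}\le C.$$

The martingale $Z$ starts at zero, and its instantaneous covariance is always at least $I/4$. The function $u(s,z)=\mathbb Eq(z+\frac12\sqrt{s_0-s}\,G)$ is convex in $z$ and solves $\partial_su+\frac18\Delta u=0$ for $s<s_0$. By Itô's formula, $u(s,Z_s)$ is a submartingale. Consequently,
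$$\tfrac12\sqrt{s_0}\,\mathbb Eq(G)=u(0,0)\le\mathbb Eq(Z_{s_0})\le C,$$
as required. ∎

*Proof of Lemma 3.* Let $\pi$ be the measure in the statement. Let $a_0$ minimize $\langle\lambda,\cdot\rangle$ on $A$, and put
$$u=\langle\lambda,b-a_0\rangle\ge\frac1n\langle\lambda,m_1-a_0\rangle\ge0.$$
Restrict the expectation over $U$ to the subset $a_0+(A-a_0)/(2n)$ of $A$. Jensen's inequality gives
$$\log\mathbb Ee^{-\langle\lambda,U-a_0\rangle}\ge-d\log(2n)-\frac{\langle\lambda,m_1-a_0\rangle}{2n}\ge-dL-\frac u2.$$
Hence $V(\lambda)\ge u/2+dL\ge0$.

Put $w=\Sigma^{-1/2}(b-m)$, which we may assume is nonzero. Under $\pi$, the variable $Z(x)=\langle w,\Sigma^{-1/2}(x-m)\rangle/\|w\|$ is log-concave with mean zero and variance one. The set $E=\{x\in A:Z(x)\ge-2\}$ has measure at least $3/4$.

The map $x\mapsto(x+b)/2$ sends $A$ into itself. It multiplies volume by $2^{-d}$ and the density of $\pi$ by at least $e^{-u/2}$. On the image of $E$, we have $Z\ge\|w\|/2-1$. By (11),
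$$\tfrac34\,2^{-d}e^{-u/2}\le e^{2-\|w\|/2}.$$
Thus $\|w\|\le u+6d\le6V(\lambda)$, which proves the first claim.

For the second, put $r^2=z^\top\Sigma z\le1/4$. Expanding the exponential and using (11),
$$V(\lambda+z)-V(\lambda)-\langle z,b-m\rangle=\log\mathbb E_{x\sim\pi}e^{-\langle z,x-m\rangle}\le e\sum_{k\ge2}r^k\le6r^2.\qquad∎$$

## B The High-Probability Bound in Theorem 1

We use Freedman's inequality [Fre75] in the following form. A martingale starting at zero, with increments bounded by $h$ and total conditional variance at most $v$, stays below $\sqrt{2vL}+hL$ with probability at least $1-e^{-L}$.

Suppose that $\mu_t=\mu$, and take the comparator $a$ to minimize $\langle\cdot,\mu\rangle$ on $A$. Then $\langle m_t-b,\mu\rangle\ge-2/n$ for all $t$. We show that $V_t$ stays below $4d\kappa$.

On the event $V_t\le4d\kappa$, Lemma 3 gives $\|\Sigma_t^{-1/2}(b-m_t)\|\le24d\kappa$. Let $g_t$ be the component of $G_t$ along this vector, or along any fixed direction if the vector is zero. Then $g_t$ is conditionally standard normal, and
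$$|\eta\langle\hat X_t,b-m_t\rangle|\le\frac{4I_t|g_t||\psi(y_t)|}{\kappa^3\tau}\le\frac{4\sqrt d}{\kappa^2}.$$
By (6), and because $\mathbb E[g_t^2\mathbf 1\{g_t^2>4L\}]\le\sqrt3e^{-L}\le1/n$,
$$\mathbb E_t[g_t^2\psi(y_t)^2]\le4L\tau^{1-\alpha}+\tau^2/n\le5L\tau^{1-\alpha}.$$
On this event, the conditional second moment of $\eta\langle\hat X_t,b-m_t\rangle$ is therefore at most $80Ld^2/n$. By (4) and (7), that of $Q_t$ is at most $d\kappa/(36n)$.

It follows that the martingale with increments $(\Delta_t-\mathbb E_t\Delta_t)\mathbf 1\{V_t\le4d\kappa\}$ has $h\le C\sqrt d$ and $v\le Cd^2\kappa$, where $C$ does not depend on $C_0$. For large $C_0$, it stays below $d\kappa$ with probability at least $1-e^{-L}$.

Work on that event. If $V_s\le4d\kappa$ for all $s\le t$, then Lemma 4 and (4) give
$$V_{t+1}\le3d\kappa-\eta\sum_{s\le t}\langle m_s-b,\mu\rangle\le3d\kappa+2\eta\le4d\kappa.$$
By induction, this holds for all $t\le n$. Since $V_{n+1}\ge0$,
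$$\sum_t\langle m_t-b,\mu\rangle\le\frac{3d\kappa}\eta=18\,n\tau^{-\alpha}.$$

The terms $\langle a_t-m_t,\mu\rangle$ are bounded by two and satisfy (9). By Freedman's inequality and (4), their sum is at most $C(\sqrt{nL}+L)\le Cn\tau^{-\alpha}$ with probability at least $1-e^{-L}$. Now (8) and $2e^{-L}\le\delta$ finish the proof. ∎

## C The Upper Bound in Theorem 4

Let $\|\cdot\|_A$ be the norm with unit ball $A$, and let $\|z\|_*=\sup_{a\in A}\langle a,z\rangle$. The problem is unchanged if we apply an invertible linear map to $A$ and its inverse transpose to the data. Choose coordinates in which $\mathbb E\|G\|_A^2=1$, and put
$$\ell=\mathbb E\|G\|_*,\qquad R=\max_{a\in A}\|a\|,\qquad \Lambda=\ell^2+R^2\log(1/\delta).$$
Then $1\le R\le C\ell$. We prove that the error is at most $C(\Lambda/n)^\beta$.

This implies both claims. By the theorem of Figiel, Tomczak-Jaegermann and Pisier (see [Pis89]), the coordinates can be chosen so that also $\ell\le Cd\log(2d)$. For the Euclidean ball, the normalization gives $R=\sqrt d$ and $\ell\le d$. The minimum with one is attained by the zero estimator.

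Draw independent $G_i\sim N(0,I_d)$, observe $y_i=\langle G_i,X_i\rangle$, and set
$$\hat\mu=\frac1n\sum_{i=1}^nG_i\,\psi(y_i),\qquad\tau^{1+\alpha}=\frac n\Lambda.$$
By (MC), $\mathbb E|y_i|^{1+\alpha}\le\mathbb E\|G\|_A^{1+\alpha}\le1$. Thus (3) gives $\|\mathbb E\hat\mu-\mu\|_*\le\tau^{-\alpha}$.

To control the fluctuations, write $G_i=g_ie_i+G_i^\perp$. Here $e_i=X_i/\|X_i\|$, or a fixed unit vector if $X_i=0$, and $G_i^\perp$ is orthogonal to $e_i$. Then $g_i$ is standard normal and independent of $X_i$, and $y_i=g_i\|X_i\|$. We will use that $\tau^{1+\alpha}\log(1/\delta)\le n$.

*Orthogonal part.* By Bernstein's inequality, $\sum_i\psi(y_i)^2\le Cn\tau^{1-\alpha}$ with probability at least $1-\delta/3$. Given all the pairs $(X_i,g_i)$, the vector $\sum_i\psi(y_i)G_i^\perp$ is a centered Gaussian with covariance at most $\sum_i\psi(y_i)^2I$. Gaussian comparison and concentration then give, with total failure probability at most $2\delta/3$,
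$$\Big\|\sum_i\psi(y_i)G_i^\perp\Big\|_*\le C\sqrt{n\tau^{1-\alpha}\Lambda}.$$

*Parallel part.* Put $W_i=g_i\psi(y_i)e_i$, so that $\mathbb EW_i=\mathbb E\hat\mu$. Since $\mathbb E|g_i|^{1+\alpha}\,\mathbb E\|X_i\|^{1+\alpha}\le1$, for every integer $k\ge2$ we have
$$\mathbb E\|W_i\|^k\le\tau^{k-1-\alpha}\,\mathbb E|g_i|^{k+1+\alpha}\,\mathbb E\|X_i\|^{1+\alpha}\le C\tau^{1-\alpha}\,k!\,(C\tau)^{k-2}.$$
The Hilbert-space Bernstein inequality [PS86] states that, under moment bounds $v\,k!\,h^{k-2}$, a centered i.i.d. sum has norm at most $C(\sqrt{nvx}+hx)$ with probability at least $1-2e^{-x}$. Since $\|\cdot\|_*\le R\|\cdot\|$, with probability at least $1-\delta/3$,
$$\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|_*\le CR\sqrt{n\tau^{1-\alpha}\log(1/\delta)}.$$

Adding the bias and the two parts gives
$$\|\hat\mu-\mu\|_*\le\tau^{-\alpha}+C\sqrt{\tau^{1-\alpha}\Lambda/n}\le C(\Lambda/n)^\beta.\qquad∎$$

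## D The Upper Bound in Theorem 5

If $n<d$, output zero, which has error at most $\mathbb EM\le1$. Otherwise, set $\tau^{1+\alpha}=n/d$ and $r=\tau^{-\alpha}/\sqrt d$. At a point $x$ of the unit ball, use a fresh function $f$ and a fresh Gaussian $G$ to form
$$\hat g=G\,\psi(h(G)),\qquad h(z)=\frac{f(x+rz)-f(x-rz)}{2r}.$$
Given $f$, the function $h$ is odd and $M$-Lipschitz. The Gaussian Poincaré and concentration inequalities give $\mathbb E[h(G)^2\mid f]\le M^2$ and $\mathbb E[h(G)^4\mid f]\le CM^4$. By Markov's inequality and conditional Cauchy–Schwarz,
$$\mathbb P(|h(G)|\ge\tau)\le\tau^{-1-\alpha},\qquad \mathbb E\|\hat g\|^2\le\tau^{1-\alpha}\,\mathbb E\big[\|G\|^2|h(G)|^{1+\alpha}\big]\le Cd\tau^{1-\alpha}.$$

Let $x^*$ minimize $F$ on the unit ball. By convexity, for almost every $z$,
$$\langle\nabla f(x\pm rz),x-x^*\rangle\ge f(x\pm rz)-f(x^*\pm rz)\ge f(x)-f(x^*)-2Mr\|z\|.$$
The gradient $\nabla h(z)$ is the average of these two gradients. Lemma 1, Hölder's inequality and $|f(x)-f(x^*)|\le2M$ therefore give
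$$\mathbb E\langle\hat g,x-x^*\rangle\ge\mathbb E\big[\mathbf 1\{|h(G)|<\tau\}(f(x)-f(x^*))\big]-2r\sqrt d\ge F(x)-F(x^*)-4\tau^{-\alpha}.$$

Run projected gradient descent on the unit ball with these estimates, starting from $x_1=0$, with step size $\eta=(nd\tau^{1-\alpha})^{-1/2}$. Expanding $\|x_{t+1}-x^*\|^2$ and summing gives
$$\sum_t\langle\hat g_t,x_t-x^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\hat g_t\|^2.$$
For $\hat x=\frac1n\sum_tx_t$, we conclude that
$$\mathbb EF(\hat x)-F(x^*)\le4\tau^{-\alpha}+C\sqrt{d\tau^{1-\alpha}/n}\le C(d/n)^\beta.\qquad∎$$
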